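\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\cond}{\,\vert\,}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\acc}{\mathsf{accept}}
\newcommand{\rej}{\mathsf{reject}}

\title{Causal Identification from Clustered Variables Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large causal diagram is often made manageable by grouping its variables into clusters and treating each cluster as one variable. The existing theory of this operation compares the original diagram with the clustered graph. However, a causal effect can be computable from the clustered variables even when the clustered graph does not identify it. We ask exactly when clustering leaves an effect identifiable, and prove that no algorithm can tell: the problem is $\Pi^0_1$-complete. This holds for a fully specified semi-Markovian diagram, one strictly positive observational distribution, a single treatment and a single outcome outside the clusters, and an acyclic clustered graph. It remains true when the number of clusters is bounded by an absolute constant, and alternatively when each cluster has at most two vertices. It is also undecidable whether some identifying formula uses the clusters only as wholes. Consequently, identification from clustered variables has no complete graphical criterion and no complete calculus.
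\end{abstract}

\section{Introduction}

Applied causal analyses usually refer to groups of variables, such as socio-economic background or diet, and the familiar identifying functionals are written for such groups. The adjustment formula $\sum_z p(y \cond x,z)p(z)$ is the same whether $z$ has one component or a thousand, and it can be evaluated without knowing which component is which. A functional of this kind lets the analyst model each group in any convenient way. It also remains usable when a group is recorded only through an unknown one-to-one encoding.

\citet{tikka2023} raised the question of when variables can be clustered without changing what is identifiable. They introduced transit clusters, gave conditions under which the original and the clustered graph identify the same effects, and showed that a functional of the clustered distribution then carries over to the original graph. \citet{anand2023} proved that do-calculus is complete when only the clustered graph is known. Sufficient conditions have since been obtained for data fusion \citep{tabell2026a} and for wider classes of clusters \citep{nykanen2026,tabell2026b}. In all of this work, the functional is found in the clustered graph.

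The clustered graph can be too pessimistic. Consider the diagram
\[
  x \to m_1 \to y, \qquad x \bi m_2 \to z \to y,
\]
and cluster $m=(m_1,m_2)$. The clustered graph contains both $x \to m$ and $x \bi m$, so it does not identify the effect of $x$ on $y$. Nevertheless, because $y$ is independent of $m_2$ given $(m_1,z)$,
\[
  p(y \cond \doo(x)) = \sum_{m,z} p(m \cond x)\,p(z)\,p(y \cond m,z),
\]
and this formula never looks inside the cluster. Now add the edge $m_2 \to y$. The clustered graph is unchanged, and the effect is still identifiable in the original diagram. Yet no functional of the clustered distribution gives the effect, since a model in which only the mediator $m_1$ matters can mimic one in which only $m_2$ matters. Thus neither of the two graphical tests settles whether clustering has destroyed identifiability. The sets that may be used in the adjustment formula have been characterized \citep{shpitser2010}, as have those for the front-door formula \citep{frontdoor2026}, and one may hope for a criterion that covers all functionals at once.

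Our first contribution is to show that there is no such criterion. Given a diagram and an acyclic clustering, it is undecidable whether the effect is determined by the clustered distribution, and undecidable whether it has a formula written in terms of the clusters. Both properties lie logically between two properties that can be tested in polynomial time.

Our second contribution is to show that the internal structure of the clusters is enough to cause the difficulty. The number of clusters can be bounded by a constant, and the problem stays undecidable among the refinements of one fixed clustered graph. Alternatively, all clusters can be kept to two vertices. It is also undecidable whether identifiability survives the addition of one specified confounder.

Our third contribution consists of the two constructions behind these results. One joins identities that hold in different parts of a diagram into a formula that holds in the whole diagram. The other builds strictly positive finite models on different graphs whose distributions agree exactly.

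The closest undecidability results that we know of concern conditional independence. Its implication problem is undecidable \citep{li2023,kuhne2022}, even when the premises are given by two Bayesian network structures \citep{li2024}. We borrow from the last work the idea of playing two graphs against each other. That result does not yield ours. Identifiability assumes positivity, an acyclic clustering imposes a common causal order, and under these two conditions a pair of fully observed graphs imposes just the constraints of its intersection. Other recent work studies identification across collections of graphs \citep{yvernes2025}, the validity of a given formula \citep{freni2026,tikka2026}, and the incompleteness of do-calculus for several partially overlapping data sources \citep{kivva2026}. Here there is one graph and one data source, and no observed variable is left out of it.

Section~\ref{sec:def} defines the problem and states the results. Section~\ref{sec:machine} expresses a computation by local moves on two stacks, and Section~\ref{sec:diagram} turns the moves into a causal diagram. Section~\ref{sec:id} constructs identifying functionals, Section~\ref{sec:nonid} constructs counterexamples, and Section~\ref{sec:discussion} discusses the scope of the results. The proofs are collected in Appendix~\ref{app:proofs}.

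\section{Identifiability from Clustered Variables}\label{sec:def}

A causal diagram $\sG$ has a finite vertex set $V$, directed edges that form no cycle, and bidirected edges. A \emph{model} for $\sG$ gives each vertex a finite state space with at least two values and each bidirected edge an independent unobserved variable with finite range. It also specifies the distribution of each vertex given its parents and the unobserved variables of its bidirected edges; this distribution may ignore some of its arguments. We require the observational distribution $p$ to be strictly positive. The same letter may denote a vertex, its variable and a value of that variable. The query is always $p(y \cond \doo(x))$ for two vertices $x$ and $y$. It is \emph{identifiable in $\sG$} if models with the same observational distribution agree on it.

\begin{definition}[Clustering]
A \emph{clustering} is a partition of $V$ in which $\{x\}$ and $\{y\}$ are classes. The \emph{clustered graph} has the classes as its vertices, with a directed or bidirected edge between two classes whenever $\sG$ has such an edge between their members. We consider only clusterings whose clustered graph has no directed cycle.
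\end{definition}

Treating a cluster as a single variable means using its values as mere labels, without reference to their components.

\begin{definition}[Cluster identifiability]\label{def:clusterid}
The effect is \emph{cluster-identifiable} if two models for $\sG$ agree on it whenever one observational distribution is obtained from the other by applying a bijection to the values of each cluster other than $\{x\}$ and $\{y\}$.
\end{definition}

Equivalently, the effect is some function of the clustered distribution. This function may be chosen with full knowledge of $\sG$. The functions used in practice have a more special form.

\begin{definition}[Cluster formula]
A \emph{cluster formula} is an expression whose variables range over the values of clusters and that is built from joint probabilities of clusters by products, quotients and sums over variables. Several variables may range over the same cluster. The formula \emph{identifies} the effect if it equals $p(y \cond \doo(x))$ in every model for $\sG$.
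\end{definition}

Each of the following statements implies the next:
\begin{enumerate}
\item[(I)] the effect is identifiable in the clustered graph;
\item[(II)] some cluster formula identifies the effect;
\item[(III)] the effect is cluster-identifiable;
\item[(IV)] the effect is identifiable in $\sG$.
\end{enumerate}
Indeed, a model for $\sG$ is also a model for the clustered graph, where the ID algorithm \citep{shpitser2006} returns a formula, and the value of a cluster formula does not depend on the labels. The ID algorithm decides (I) and (IV) in polynomial time. Our main result concerns the two statements in between.

\begin{theorem}[Main theorem]\label{th:main}
There are a constant $k$ and an algorithm that converts any Turing machine into a causal diagram and a clustering with at most $k$ clusters, such that \textup{(IV)} holds, \textup{(I)} fails, and the following are true of the run of the machine on the empty input.
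\begin{enumerate}
\item If the machine accepts, a cluster formula identifies the effect.
\item If the machine rejects, the effect is not cluster-identifiable.
\item If the machine never halts, one sequence of cluster formulas converges to the effect in every model, so the effect is cluster-identifiable.
\end{enumerate}
The same holds with ``at most $k$ clusters'' replaced by ``at most two vertices in each cluster''.
\end{theorem}

\begin{corollary}[Undecidability]\label{cor:main}
\leavevmode
\begin{enumerate}
\item Cluster identifiability is $\Pi^0_1$-complete. In particular, no system of mechanically checkable proofs is sound and complete for it.
\item There is a fixed graph $\sH$ such that, on the instances with clustered graph $\sH$, every property that follows from \textup{(II)} and implies \textup{(III)} is undecidable.
\item Given a cluster-identifiable instance and two vertices, it is undecidable whether the effect stays cluster-identifiable when a bidirected edge is added between them.
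\end{enumerate}
\end{corollary}

The diagram of Theorem~\ref{th:main} elaborates the introductory example. It has a causal half and a confounded half, and every cluster other than $\{x\}$ and $\{y\}$ has members in both. Identification fails if some association between $x$ and $y$ can be produced by either half. The independence constraints of the two halves, used in turn, carry such an association along the computation of the machine. An accepting computation forces it to vanish, and so does an infinite one. A rejecting computation leaves it free.

\section{Encoding Computations}\label{sec:machine}

An identity between distributions can be read in both directions, so we need a model of computation whose steps can be undone locally. We obtain one by recording a history, in the spirit of \citet{bennett1973}.

\begin{definition}[Sweeping machine]
A \emph{sweeping machine} $\sS$ consists of a finite alphabet $\Gamma$, a finite state set $Q$ with initial state $q_0$, a map $\delta\colon Q\times\Gamma \to Q\setminus\{q_0\}$, a permutation $\lambda_q$ of $\Gamma$ for each $q \in Q$, and a map $\omega\colon Q \to \Gamma\cup\{\acc,\rej\}$. Sweep $r=1,2,\ldots$ reads a word $\ell_1\cdots\ell_{r-1}$, passes through the states $q_j=\delta(q_{j-1},\ell_j)$, and writes
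\[
  \lambda_{q_0}(\ell_1)\cdots\lambda_{q_{r-2}}(\ell_{r-1})\,\omega(q_{r-1}).
\]
If the last item is $\acc$ or $\rej$, the machine halts with that verdict. Otherwise the next sweep reads the written word in reverse.
\end{definition}

\begin{lemma}\label{lem:machine}
There are a fixed alphabet $\Gamma$ and an algorithm that converts any Turing machine into a sweeping machine over $\Gamma$ that accepts, rejects or never halts accordingly. The sweeping machine can halt only in a sweep $r>1$ with $r\equiv 1 \pmod{12}$.
\end{lemma}

We store the words written by even sweeps on a \emph{left} stack and those written by odd sweeps on a \emph{right} stack. Let $\#$ be a new letter that marks the end of a sweep.

\begin{definition}[Symbols and colors]\label{def:symbols}
The \emph{symbols} of $\sS$ are the left bottom $a$, the right bottom $b$, the tuple $(1,0,q_0,\#)$, and all tuples
\[
 (\theta,\pi,q,\ell)\in \mathbb{Z}_4\times\mathbb{Z}_3\times Q\times(\Gamma\cup\{\#\}) \quad\text{with } (q,\ell)\neq(q_0,\#).
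\]
The entries of a tuple are its \emph{phase}, \emph{position}, \emph{state} and \emph{input}. Its \emph{output} is $\lambda_q(\ell)$ if $\ell\in\Gamma$ and $\omega(q)$ if $\ell=\#$. It is a left symbol if $\theta$ is even and a right symbol otherwise.

The \emph{upper neighbors} of a bottom are the tuples on its side with state $q_0$. The upper neighbors of $(\theta,\pi,q,\ell)$ with $\ell\in\Gamma$ are the tuples $(\theta,\pi+(-1)^\theta,\delta(q,\ell),\ell')$ with arbitrary $\ell'$. A tuple with input $\#$ has no upper neighbors. Two symbols are \emph{neighbors} if one is an upper neighbor of the other.

The \emph{color} of a tuple lists its phase, position, input and output, and says whether its state is $q_0$. The bottoms have their own colors, also written $a$ and $b$. A color is left or right as its symbols are.
\end{definition}

A color omits the state, so the number of colors is bounded in terms of $\Gamma$ alone. The color on top of one stack determines which symbols can move on the other.

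\begin{definition}[Movable and guarded symbols]\label{def:movable}
If $c$ is the color of a bottom, $K(c)$ is the set of tuples on the opposite side with input $\#$. If $c$ has phase $\theta$, position $\pi$, input $\ell$ and output $\ell^\circ$, then $K(c)$ consists of
\begin{enumerate}
\item the symbols $(\theta+1,\pi,q,\ell^\circ)$ such that $q=q_0$ if and only if $\ell=\#$, and
\item the symbols $(\theta-1,\pi,q,\ell')$ with output $\ell$ such that $\ell'=\#$ if and only if $c$ indicates the state $q_0$.
\end{enumerate}
The color $c$ \emph{guards} a symbol $s$ of the opposite side if $s\in K(c)$, or $s$ has an upper neighbor in $K(c)$, or $s$ is the bottom and $c$ has output $\acc$.
\end{definition}

There are no symbols of the second kind when $\ell=\#$, and $K(c)$ is empty when the output of $c$ is a verdict. Phases and positions are included only to secure the next lemma.

\begin{lemma}[Local uniqueness]\label{lem:local}
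\leavevmode
\begin{enumerate}
\item Neighbors have different colors. An upper neighbor of $s$ is the only neighbor of $s$ with its color.
\item No two members of $K(c)$ are neighbors. If $s$ has an upper neighbor in $K(c)$, then $s$ has no other neighbor in $K(c)$.
\item The color $c$ does not guard any upper neighbor of a member of $K(c)$. The bottom $a$ is guarded neither by $b$ nor by a color with output $\rej$.
\end{enumerate}
\end{lemma}

A \emph{stack} is a sequence of symbols that starts with a bottom and continues through upper neighbors. It is \emph{bare} if it contains only the bottom. A \emph{configuration} is a pair of a left and a right stack. A \emph{move} pushes a member of $K(c)$ onto one stack or pops a member of $K(c)$ from it, where $c$ is the color on top of the other stack.

\begin{lemma}[The run]\label{lem:run}
The computation of $\sS$ is represented by a sequence of configurations, numbered $0,1,2,\ldots$, that starts with two bare stacks and proceeds by moves alternately on the right and on the left. Sweep $r$ pushes $r$ symbols onto one stack and pops the $r-1$ symbols of the previous sweep from the other. It ends at configuration $r^2$, where the other stack is bare and the outputs of the pushed symbols spell the written word.
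\end{lemma}

\section{The Causal Diagram of a Machine}\label{sec:diagram}

We now define the diagram $\sG_\sS$. Besides $x$ and $y$, it has two halves. Half~1 has the vertices $m^1$, $e^1$, $o^1$, one vertex for each symbol, and a vertex $t_c^1$ for each color $c$. Half~2 has the vertices $m^2$, $e^2$, $o^2$, and two vertices $z_c^2$ and $t_c^2$ for each color $c$. Table~\ref{tab:edges} lists all edges.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Half 1 (causal) & Half 2 (confounded)\\
\midrule
Directed
 & $x\to m^1\to a$ & $m^2\to z_c^2$, \ $m^2\to t_c^2$, \ $m^2\to e^2$\\
 & $s\to t_c^1$ for $s\in K(c)$ & \\
 & $t_c^1\to e^1$ for left $c$ & $t_c^2\to e^2$ for right $c$\\
 & $m^1\to o^1$, \ $b\to o^1$, \ $e^1\to o^1\to y$ & $z_a^2\to o^2\to y$\\
\midrule
Bidirected
 & & $x\bi m^2$\\
 & $s\bi s'$ for neighbors $s,s'$ & $z_c^2\bi z_d^2$ for $c\neq d$\\
 & $s\bi t_c^1$ unless $c$ guards $s$ & $z_c^2\bi t_c^2$\\
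 & $t_c^1\bi t_d^1$ for $c\neq d$ & \\
 & $t_c^1\bi e^1$ for right $c$ & $t_c^2\bi e^2$ for left $c$\\
 & & $o^2\bi t_c^2$, \ $o^2\bi e^2$, \ $o^2\bi z_d^2$ for $d\neq a$\\
\bottomrule
\end{tabular}
\caption{The edges of $\sG_\sS$. Unless restricted, $s,s'$ range over all symbols and $c,d$ over all colors. In particular, $t_c^1$ has a bidirected edge to every symbol on the side of $c$.}
\label{tab:edges}
\end{table}

The clusters are $\{x\}$, $\{y\}$, and
\begin{gather*}
 M=\{m^1,m^2\},\qquad T_c=\{t_c^1,t_c^2\},\qquad E=\{e^1,e^2\},\qquad O=\{o^1,o^2\},\\
 Z_c=\{\text{symbols of color }c\}\cup\{z_c^2\}.
\end{gather*}
Their number is bounded by a constant. Every directed edge points forward in the order $x$, $M$, $(Z_c)$, $(T_c)$, $E$, $O$, $y$, so the clustered graph is acyclic. We write $T_L$ and $T_R$ for the collections of the $T_c$ with $c$ left and right. A superscript $i$ denotes the part of a cluster, or of its value, that lies in half $i$.

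\begin{lemma}[Structure of $\sG_\sS$]\label{lem:ci}
In every model for $\sG_\sS$, the distribution of the remaining variables $w^1,w^2$ of the two halves given $m$ is $p(w^1\cond m^1)\,p(w^2\cond m^2)$, and
\begin{equation}\label{eq:effect}
 p(y\cond\doo(x))=\sum_{m,o}p(y\cond o)\,p(m^1\cond x)\,p(o^1\cond m^1)\,p(m^2)\,p(o^2\cond m^2).
\end{equation}
Moreover, $o^2\indep m^2\cond z_a^2$. The following hold conditionally on $m^1$.
\begin{enumerate}
\item[\textup{(1a)}] If $s'$ is an upper neighbor of $s$ and has color $d$, then $(s,s')\indep Z_d^1\setminus\{s'\}$.
\item[\textup{(1b)}] If $s'\in K(c)$ is an upper neighbor of $s$, then $s\indep (Z_c^1,t_c^1)\cond s'$.
\item[\textup{(1c)}] If the right color $c$ has output $\acc$, then $a\indep (Z_c^1,t_c^1)$.
\item[\textup{(1d)}] $e^1\indep (Z_c^1)_c\cond T_L^1$ and $o^1\indep a\cond b,e^1$.
\end{enumerate}
The following hold conditionally on $m^2$.
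\begin{enumerate}
\item[\textup{(2a)}] For a left color $c$ and a right color $d$, both $(z_c^2,z_d^2,t_c^2)\indep T_L^2\setminus\{t_c^2\}$ and $(z_c^2,z_d^2,t_d^2)\indep T_R^2\setminus\{t_d^2\}$.
\item[\textup{(2b)}] $e^2\indep (z_c^2)_c\cond T_R^2$.
\end{enumerate}
\end{lemma}

Formula~\eqref{eq:effect} is the same for all machines. The effect is therefore easy to identify if the clusters $M$ and $O$ can be split.

\section{Identifying Functionals}\label{sec:id}

A \emph{conditional formula} is built from joint probabilities of the clusters $Z_c,T_c,E,O$, each conditioned on a variable that ranges over $M$. It may use products, quotients, and sums over variables that do not range over $M$. By Lemma~\ref{lem:ci} and induction, every conditional formula factorizes as $F=F^1F^2$, where $F^i$ is the same expression evaluated within half $i$.

\begin{definition}[Joinable formulas]
Conditional formulas $F$ and $G$ are \emph{joinable}, written $F\simeq G$, if there is a conditional formula $H$ with $H^1=F^1$ and $H^2=G^2$ in every model, for all values of the free variables. They are \emph{joinable in the limit}, written $F\approx G$, if there are conditional formulas $H_n$, with free variables in a common finite set, such that $H_n^1\to F^1$ and $H_n^2\to G^2$ in every model.
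\end{definition}

The next lemma lets us chain identities even though each of them is valid in only one half.

\begin{lemma}[Joining]\label{lem:join}
Both $\simeq$ and $\approx$ are equivalence relations that are preserved by products, sums over variables, and renaming of variables. If $F^1=G^1$ in every model, or $F^2=G^2$ in every model, then $F\simeq G$.
\end{lemma}

We attach a formula to each configuration. Let $\alpha$ and $\beta$ be free variables for the values of $Z_a$ and $Z_b$. For a left stack $u$ whose colors are $a,c_1,\ldots,c_n$, let $z_j$ range over the values of $Z_{c_j}$, put $z_0=\alpha$, and define
\begin{equation}\label{eq:weight}
 f_u(z_n)=\frac{1}{p(z_n\cond m)}\sum_{z_1,\ldots,z_{n-1}}\ \prod_{j=1}^n p(z_j\cond z_{j-1},m).
\end{equation}
For the bare stack, $f_u(z)=\mathbf{1}\{z=\alpha\}/p(\alpha\cond m)$. We regard $f_u$ as a random variable by evaluating it at the cluster of the top color of $u$. Define $g_v$ for a right stack $v$ in the same way, starting from $\beta$. If configuration $j$ is $(u,v)$, put
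\[
 W_j=\Ex\bigl[f_u\,g_v\,\mathbf{1}\{E=e\}\bigm| m\bigr].
\]
Written out, $W_j$ is a conditional formula in $\alpha,\beta,e,m$; the indicator of a bare stack merely removes a sum. In particular,
\begin{equation}\label{eq:W0}
 p(\beta,e\cond\alpha,m)=p(\beta\cond m)\,W_0.
\end{equation}

\begin{lemma}[Simulation]\label{lem:simulation}
$W_j\simeq W_{j+1}$ for all consecutive configurations of the run.
\end{lemma}

If $\sS$ accepts, (1c) removes the dependence on $\alpha$ at the last configuration. If $\sS$ never halts, the dependence fades as the left stack grows. Either outcome is enough to express \eqref{eq:effect} without splitting a cluster.

\begin{theorem}\label{th:positive}
Let $\sS$ be as in Lemma~\ref{lem:machine}. If $\sS$ accepts, a cluster formula identifies the effect in $\sG_\sS$. If $\sS$ never halts, one sequence of cluster formulas converges to the effect in every model for $\sG_\sS$.
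\end{theorem}

\section{Counterexamples}\label{sec:nonid}

For a rejecting machine, we need one distribution that both halves generate exactly. Its variables are \emph{signs}, with values $\pm1$. Each vertex carries finitely many signs, and its value is the tuple of these. Our device combines the parity models of \citet{shpitser2006} with small perturbations of the uniform distribution, as used by \citet{evans2018}.

\begin{definition}[Block]
A \emph{block} consists of a nonempty set $F$ of signs, called its support, a set $R$ of signs that it \emph{reads}, and a real coefficient $\gamma$. Its weight is $\gamma\prod_{\xi\in F}\xi\prod_{\xi\in R}\xi$. The block is \emph{admissible} if the vertices that carry $F$ are connected by the bidirected edges among them, and each sign of $R$ is carried by a parent of one of these vertices. The sets $F$ and $R$ may intersect. A \emph{packing} is a possibly empty set of blocks with disjoint supports, and its weight is the product of their weights.
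\end{definition}

\begin{lemma}[Realization]\label{lem:realize}
Fix a finite list of admissible blocks, some of which are \emph{marked}. Suppose that the vertices carrying the supports of any two marked blocks are together connected by the bidirected edges among them. If all coefficients are sufficiently small, there is a model whose observational density, relative to the uniform distribution, is the total weight of the packings with at most one marked block.
\end{lemma}

We apply the lemma with one sign for each symbol pushed during the run and one interaction term for each configuration. Half~2 generates these terms one at a time. Half~1 generates them in pairs, one pair for each move, and the rejecting verdict allows the last term to remain unpaired.

\begin{theorem}\label{th:negative}
Let $\sS$ be as in Lemma~\ref{lem:machine}. If $\sS$ rejects, there are two models for $\sG_\sS$ that disagree on $p(y\cond\doo(x))$ and whose observational distributions differ only by a permutation of the signs within each cluster.
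\end{theorem}

\section{Discussion}\label{sec:discussion}

We have separated two questions about clustering: whether the clustered graph identifies an effect, and whether the clustered variables do. The first is answered by the ID algorithm, and the second cannot be answered in general. The conditions of \citet{tikka2023} and \citet{nykanen2026} describe cases where (IV) implies (I), so that all four statements of Section~\ref{sec:def} coincide. Corollary~\ref{cor:main} shows that no refinement of such checkable conditions will capture every case in which the clusters can safely be treated as single variables.

The result does not rest on the use of arbitrary bijections in Definition~\ref{def:clusterid}. The functionals of Theorem~\ref{th:positive} are invariant under all relabelings, while Theorem~\ref{th:negative} only permutes coordinates. In the version with clusters of two vertices, it suffices that the analyst does not know which of the two measurements in each cluster is which.

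The result does rest on the usual convention that the diagram does not bound the state spaces. For given finite state spaces, cluster identifiability is a first-order statement about the real numbers and can be decided. Unobserved confounding is needed as well, since (I) always holds without it.

Three questions remain open. We have not optimized the constant $k$, and its least possible value is unknown. Our construction does not cover the case where only one cluster has more than one vertex. Finally, we have not shown that the limit in part~3 of Theorem~\ref{th:main} is unavoidable, so it is not settled here whether (II) and (III) are equivalent.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
Fix a universal machine $U$ with one two-way infinite tape. From the given Turing machine, compute an input $w$ of length $n\geq1$ on which $U$ has the same outcome. View the word of the sweeping machine as a segment of tape. Odd sweeps traverse it rightward and extend it on the right, and even sweeps traverse it leftward and extend it on the left.

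A letter consists of a tape letter of $U$, a bit $h$ that marks the head, an auxiliary bit $h'$, and a record from a fixed finite set. Records are never altered. The letter appended by one sweep is the first letter read by the next, so its record can pass on the state of $U$, the scanned letter, the direction of the sweep, the number of the sweep modulo $12$, and the current stage of the procedure below.

The first $n$ sweeps leave the existing letters unchanged and count them. They append the letters of $w$ from the middle outward, with $h=1$ at the initial head position and all other bits zero. Only the states used for this purpose depend on $w$. All later sweeps append a blank with $h=h'=0$. A step of $U$ is simulated in five stages of one sweep each.
\begin{enumerate}
\item Read the tape letter in the cell with $h=1$.
\item In the cell with $h=1$, apply the transposition that exchanges this tape letter with the one to be written.
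\item Sweeping in the direction of the head move, add to each $h'$ the bit $h$ of the previously read cell, modulo $2$. An idle sweep is inserted first if the direction is wrong.
\item Sweeping in the opposite direction, add to each $h$ the bit $h'$ of the previously read cell, modulo $2$.
\item Exchange $h$ and $h'$ in every cell.
\end{enumerate}
The first two stages extend both ends, so the cell to which the head moves exists. Stage~3 marks that cell, stage~4 erases the old mark, and stage~5 restores the format. For a fixed state and record, each operation permutes the remaining fields of the current letter, so each $\lambda_q$ is a permutation. When $U$ halts, the machine idles until a sweep $r>1$ with $r\equiv1\pmod{12}$ and then gives the verdict. A separate copy of the initial state ensures that $q_0$ is not re-entered.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $s$ be a tuple with phase $\theta$ and position $\pi$. Its upper neighbors have position $\pi+(-1)^\theta$. Its other neighbors are bottoms or have position $\pi-(-1)^\theta$. These three positions are distinct in $\mathbb{Z}_3$. In particular, no two symbols are upper neighbors of each other.

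1. The upper neighbors of any symbol all have the same state, so they have different colors. The rest follows from the positions and from the fact that bottoms have their own colors.

2. If $c$ is the color of a bottom, the members of $K(c)$ have no upper neighbors, and every symbol has at most one upper neighbor with input $\#$. Both claims follow.

Otherwise, all members of $K(c)$ have the same position. Hence no two are neighbors, and if $s$ has an upper neighbor in $K(c)$, then all its neighbors in $K(c)$ are upper neighbors. A member of $K(c)$ is determined by its phase and its state $q$: its input is $\ell^\circ$ if it is of the first kind, and $\#$ or $\lambda_q^{-1}(\ell)$, as dictated by $c$, if it is of the second kind. If $s$ is a tuple, its upper neighbors share their phase and state, and we are done. If $s$ is a bottom, they have state $q_0$. Members of the first kind have this state only when $\ell=\#$, and then there are no members of the second kind. So the phase is again determined.

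3. Let $s''$ be an upper neighbor of $s'\in K(c)$. It is not a bottom. By part~2, it is not in $K(c)$, and an upper neighbor of $s''$ in $K(c)$ would have to equal $s'$, which is impossible. Finally, $a$ has no upper neighbor with input $\#$, and $K(c)=\emptyset$ if $c$ has output $\rej$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Put $\pi_{1,1}=0$, $\pi_{r,j+1}=\pi_{r,j}+(-1)^r$ and $\pi_{r+1,1}=\pi_{r,r}$. Using the letters and states of sweep $r$, and with $\ell_r=\#$, define
\[
 s_{r,j}=(r\bmod 4,\ \pi_{r,j},\ q_{j-1},\ \ell_j),\qquad 1\leq j\leq r.
\]
These symbols form a stack above the appropriate bottom. For $j<r$, the symbols $s_{r,j}$ and $s_{r-1,r-j}$ have the same position, and the input of the former is the output of the latter. The former has state $q_0$ exactly when $j=1$, that is, exactly when the latter has input $\#$. Hence each of the two belongs to $K(c)$ for the color $c$ of the other.

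For $j=1,\ldots,r-1$ we may therefore push $s_{r,j}$ and then pop $s_{r-1,r-j}$. The other stack is now bare, so we may push $s_{r,r}$. This takes $2r-1$ moves on alternating sides, and the next sweep begins on the other side.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ci}]
The mechanisms of $w^i$ involve only $m^i$, $w^i$, and unobserved variables that affect nothing outside $w^i$ directly. They therefore define the conditional distribution $p(w^i\cond m^i)$, and the joint distribution is
\[
 p(x,m^2)\,p(m^1\cond x)\,p(w^1\cond m^1)\,p(w^2\cond m^2)\,p(y\cond o).
\]
An intervention on $x$ replaces the first factor by $p(m^2)$, which gives \eqref{eq:effect}.

The independences follow by d-separation, which may be checked in the subgraph induced by the vertices involved and their ancestors \citep{richardson2003}. For the first one, this subgraph is $m^2\to z_a^2\to o^2$. For the others, all paths through $m^i$ are blocked, and we ignore $m^i$ and $x$.

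(1a) The only edges between symbols join neighbors. By Lemma~\ref{lem:local}(1), none joins $\{s,s'\}$ to $Z_d^1\setminus\{s'\}$.

(1b) The subgraph has the vertices $\{s,t_c^1\}\cup K(c)\cup Z_c^1$. The color $c$ guards $s$ and $s'$, and $Z_c^1$ lies on the other side. By Lemma~\ref{lem:local}(2), the only edges at $s$ or $s'$ are $s\bi s'\to t_c^1$.

(1c) Here $K(c)=\emptyset$ and $c$ guards $a$, so $a$ is isolated in the subgraph.

(1d), (2b) In the respective subgraphs, $e^1$, $o^1$ and $e^2$ have no children and no bidirected edges, and we condition on all their parents.

(2a) In the respective subgraphs, the vertices of $T_L^2\setminus\{t_c^2\}$ and of $T_R^2\setminus\{t_d^2\}$ are isolated.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
If $F^1=G^1$, take $H=G$, and if $F^2=G^2$, take $H=F$. This also gives reflexivity. If $H$ joins $F$ to $G$, then $FG/H$ joins $G$ to $F$. If in addition $H'$ joins $G$ to $G'$, then $HH'/G$ joins $F$ to $G'$. Products, sums and renamings act on the two halves separately, so they can be applied to the joining formulas. All values are positive and all sums are finite, so the same constructions work for limits.
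\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
All probabilities and expectations in this proof are conditional on $m$. For a configuration $(u,v)$ and the color $c$ of either of its two tops, define the conditional formula
\[
 C_c(u,v)=\Ex\bigl[f_u\,g_v\,p(e\cond T_c)\bigr].
\]
We first show that, if $(u,v)$ is configuration $j$, then
\begin{equation}\label{eq:head}
 W_j\simeq C_c(u,v).
\end{equation}
Let $T$ be $T_L$ or $T_R$ according to the side of $c$, and put $B=\Ex[f_u\,g_v\,p(e\cond T)]$. If $c$ is left, then $W_j^1=B^1$ by (1d). If $c$ is right, then $W_j^2=B^2$ by (2b). By (2a), the other members of $T^2$ are independent of $t_c^2$ and the two top clusters jointly, so averaging over them turns $p(e^2\cond T^2)$ into $p(e^2\cond t_c^2)$. Thus $B^2=C_c(u,v)^2$, and \eqref{eq:head} follows from Lemma~\ref{lem:join}.

Next, suppose that $u'$ is obtained by pushing $s'$, of color $d$, onto a stack $u$ with top $s$. Bayes' rule turns \eqref{eq:weight} into $f_{u'}=\Ex[f_u\cond Z_d]$, and the same holds within each half. We claim that $f_u^1$ is a function of the top vertex $s$ alone. This is true of the bare stack, since $Z_a^1=\{a\}$. If it is true of $u$, then (1a) gives
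\begin{equation}\label{eq:push}
 f_{u'}^1=\Ex[f_u^1\cond Z_d^1]=\Ex[f_u^1\cond s'],
\end{equation}
so it is true of $u'$. The same holds for right stacks.

Now consider a move. By symmetry, we may assume that it leads from $(u,v)$ to $(u',v)$ with $s'\in K(c)$, where $c$ is the top color of $v$. Within half~1, the factor $g_v\,p(e\cond T_c)$ is a function of $(Z_c^1,t_c^1)$. By (1b), we may replace $f_u^1$ by its conditional expectation given $s'$ inside $C_c(u,v)^1$. By \eqref{eq:push}, this shows that $C_c(u,v)^1=C_c(u',v)^1$. Applying \eqref{eq:head} to both configurations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:positive}]
We first join $W_0$ to a formula that does not contain $\alpha$.

Suppose that $\sS$ accepts. It does so in an odd sweep, so in the last configuration $(u,v)$ the stack $u$ is bare and the top color $c$ of $v$ has output $\acc$. Lemma~\ref{lem:simulation} and \eqref{eq:head} give $W_0\simeq C_c(u,v)$. Since $f_u^1$ has expectation one, (1c) shows that $C_c(u,v)$ agrees in half~1 with $\Ex[g_v\,p(e\cond T_c,m)\cond m]$, which does not contain $\alpha$.

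Suppose that $\sS$ never halts. For even $r$, configuration $r^2$ has a bare right stack and a left stack $u$ with $r$ symbols above the bottom. In half~2 of a fixed model, the sum in \eqref{eq:weight} is an entry of a product of $r$ stochastic matrices. These come from a finite set of matrices with positive entries, so they contract total variation distance by a common factor less than one. Each maps the marginal distribution of one cluster given $m$ to that of the next. Hence $f_u^2\to1$ uniformly, and $W_{r^2}^2\to p(e^2\cond\beta^2,m^2)$. The formulas that join $W_0$ to $W_{r^2}$ thus show that $W_0\approx p(e\cond\beta,m)$.

Let $\sim$ denote $\simeq$ in the first case and $\approx$ in the second. By (1d) and \eqref{eq:W0},
\[
 p(o\cond\alpha,m)\ \simeq\ \sum_{\beta,e}p(o\cond\beta,e,m)\,p(\beta\cond m)\,W_0\ \sim\ F
\]
for some $F$ that does not contain $\alpha$. Multiplying by $p(\alpha\cond m)$ and summing over $\alpha$ gives $p(o\cond m)\sim F$. Let $m'$ be a second variable for the values of $M$. Since $o^2\indep m^2\cond z_a^2$, we obtain
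\[
 p(o\cond m)\ \sim\ p(o\cond\alpha,m)\ \simeq\ p(o\cond\alpha,m')\ \sim\ p(o\cond m').
\]
In the accepting case, there is therefore a conditional formula $H(o,\alpha,m,m')$ with value $p(o^1\cond m^1)\,p(o^2\cond m'^{\,2})$. By \eqref{eq:effect}, the cluster formula
\[
 \sum_{o,\alpha,m,m'}p(y\cond o)\,p(m\cond x)\,p(m')\,p(\alpha\cond m)\,H(o,\alpha,m,m')
\]
equals $p(y\cond\doo(x))$. In the non-halting case, the same expression with $H_n$ in place of $H$ converges to the effect.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
First suppose that no block is marked. For each block $B$, choose a spanning tree of its support $F_B$ in which each edge joins two signs of the same vertex or of the two ends of a bidirected edge. Put an independent, uniform, unobserved sign on each tree edge. It becomes part of the noise of that vertex or of the unobserved variable of that bidirected edge. For $\xi\in F_B$, let $\rho_{B,\xi}$ be the product of these signs over the tree edges at $\xi$. Because the tree is connected, the product of $\rho_{B,\xi}$ over a nonempty proper subset of $F_B$ has mean zero. The product over all of $F_B$ is one.

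Assign each sign read by $B$ to a member of $F_B$ whose vertex is a child of the vertex carrying that sign. Let $r_{B,\xi}$ be the product of the signs assigned to $\xi$. Write the coefficient as $\gamma_B=\prod_{\xi\in F_B}\gamma_{B,\xi}$ with factors of equal absolute value. Given the parents and the unobserved signs, let the signs of each vertex be independent with probabilities
\[
 \frac12\Bigl(1+\xi\sum_{B:\,\xi\in F_B}\gamma_{B,\xi}\,\rho_{B,\xi}\,r_{B,\xi}\Bigr).
\]
These are positive when the coefficients are small. Multiply them over all $\xi$, expand, and average over the unobserved signs. A term survives exactly when each block is chosen by all or by none of the signs in its support. The surviving terms are the weights of the packings.

Now allow marked blocks. For every set of $n\geq2$ marked blocks with disjoint supports, add a block whose support is the union of theirs and whose weight is $(-1)^{n-1}(n-1)!$ times the product of theirs. It is admissible by assumption. A packing of the enlarged list amounts to a packing of the original list together with a partition of its marked members. If there are $n$ marked members, the sum over partitions of $\prod_{P}(-1)^{|P|-1}(|P|-1)!$, with $P$ ranging over the parts, is $n!$ times the coefficient of $z^n$ in $\exp(\log(1+z))=1+z$. This is one for $n\leq1$ and zero otherwise. The first case, applied to the enlarged list, proves the claim.
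\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:negative}]
Let the run consist of configurations $0,\ldots,J$. Its first and last moves are on the right, and the left stack is bare in configurations $0$ and $J$.

\medskip\noindent\emph{The signs.}
Introduce signs $a$ and $b$ for the bottoms and a new sign for each push in the run, and call these \emph{cells}. Each cell has a symbol and a color. By Lemma~\ref{lem:run}, a cell other than a bottom lies directly on one cell, and at most one cell is ever placed directly on it. Introduce further signs $x,y,m,e,o$, and $\tau_c$ for each color $c$.

In the model $\sM_i$, the signs $m,e,o,\tau_c$ are carried by $m^i,e^i,o^i,t_c^i$. A cell is carried by its symbol in $\sM_1$, and by $z_c^2$ for its color $c$ in $\sM_2$. Add unused signs, which belong to no block, so that all vertices of a cluster carry the same positive number of signs in both models. Unused signs are uniform and independent of everything else. It thus suffices to give the named signs the same distribution in both models. All coefficients below tend to zero with a parameter $\varepsilon>0$, which we take small enough for Lemma~\ref{lem:realize}.

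\medskip\noindent\emph{Step 1: the cells.}
In both models, take the block $\{a\}$ reading $m$, and a block $\{\xi,\xi'\}$ whenever the cell $\xi'$ lies directly on $\xi$, all with coefficient $\varepsilon$. These blocks are admissible. Let $\Phi$ be the total weight of their packings, and let $\Phi_{\xi,\zeta,\ldots}$ be the total weight of the packings whose supports avoid the listed cells.

\medskip\noindent\emph{Step 2: the signs $\tau_c$.}
Let $\xi_j$ and $\zeta_j$ be the left and right top cells of configuration $j$, and let $h_j\leq J$ be its number of symbols other than bottoms. Put
\[
 w_j=\varepsilon^{J+1-h_j},\qquad \Delta_j=w_j\,\xi_j\zeta_j\,\Phi_{\xi_j,\zeta_j},\qquad D=\sum_{j=0}^J\Delta_j.
\]
Let $D_c$ be the sum of the $\Delta_j$ for which $\xi_j$ or $\zeta_j$ has color $c$. The $D_c$ sum to $D$ over the left colors, and also over the right colors. We add marked blocks so that, in both models, the packings with at most one marked block have total weight
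\[
 P_1=\Phi+\sum_c\tau_cD_c.
\]
For $\sM_2$, take the block $\{\xi_j,\zeta_j,\tau_c\}$ with coefficient $w_j$ for each term $\Delta_j$ of $D_c$. It is admissible, and any two of these blocks are connected through the vertices $z_d^2$.

For $\sM_1$, fix $c$ and pair the terms of $D_c$ by the moves on the side opposite to $c$. Since the sides alternate, this pairs all terms, except that $\Delta_0$ and $\Delta_J$ are unpaired when $c$ is a right color. In these two cases the left top is $a$, which $c$ does not guard by Lemma~\ref{lem:local}(3). The block $\{a,\zeta_j,\tau_c\}$ with coefficient $w_j$ is then admissible and supplies the term.

Consider a pair. Its configurations have a common top cell $\zeta$ of color $c$. Their other top cells are $\xi$ and $\xi'$, where $\xi'$ lies on $\xi$ and has its symbol in $K(c)$. For some $w$, the pair contributes
\[
 w\,\tau_c\,\zeta\,\bigl(\xi'\Phi_{\xi',\zeta}+\varepsilon\,\xi\,\Phi_{\xi,\zeta}\bigr)
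\]
to $P_1$. Let $\xi''$ be the cell that is placed on $\xi'$ in the run; if there is none, omit the terms that contain it. Sorting packings by the block that covers $\xi'$ gives
\begin{align*}
 \Phi_\zeta&=\Phi_{\xi',\zeta}+\varepsilon\,\xi\xi'\,\Phi_{\xi,\xi',\zeta}+\varepsilon\,\xi'\xi''\,\Phi_{\xi',\xi'',\zeta},\\
 \Phi_{\xi,\zeta}&=\Phi_{\xi,\xi',\zeta}+\varepsilon\,\xi'\xi''\,\Phi_{\xi,\xi',\xi'',\zeta}.
\end{align*}
Since the square of a sign is one, it follows that
\[
 \xi'\Phi_{\xi',\zeta}+\varepsilon\,\xi\,\Phi_{\xi,\zeta}
 =\xi'\Phi_\zeta-\varepsilon\,\xi''\,\Phi_{\xi',\xi'',\zeta}+\varepsilon^2\,\xi\xi'\xi''\,\Phi_{\xi,\xi',\xi'',\zeta}.
\]
The pair is therefore supplied by the following three marked blocks.
\begin{center}
\begin{tabular}{lll}
\toprule
Support & Reads & Coefficient\\
\midrule
$\{\zeta,\tau_c\}$ & $\xi'$ & $w$\\
$\{\xi',\xi'',\zeta,\tau_c\}$ & $\xi'$ & $-\varepsilon w$\\
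$\{\xi,\xi',\xi'',\zeta,\tau_c\}$ & nothing & $\varepsilon^2w$\\
\bottomrule
\end{tabular}
\end{center}
They are admissible: the symbol of $\xi'$ is a parent of $t_c^1$, and $t_c^1$ has bidirected edges to the symbol of $\zeta$ and, by Lemma~\ref{lem:local}(3), to the symbol of $\xi''$. Any two marked blocks of $\sM_1$ are connected through the vertices $t_c^1$.

\medskip\noindent\emph{Step 3: the sign $e$.}
For each color $c$, add to $\sM_i$ an unmarked block with coefficient $\varepsilon$. Take $\{e\}$ reading $\tau_c$ if $t_c^i\to e^i$, and take $\{e,\tau_c\}$ if $t_c^i\bi e^i$. A packing contains at most one of these blocks. One of the first type contributes $\varepsilon e\tau_cP_1$. One of the second type contributes
\[
 \varepsilon e\tau_c(P_1-\tau_cD_c)=\varepsilon e(\tau_cP_1-D_c).
\]
The second type is used for the right colors in $\sM_1$ and for the left colors in $\sM_2$. In both models the total weight becomes
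\[
 P_2=P_1+\varepsilon e\Bigl(P_1\sum_c\tau_c-D\Bigr).
\]

\medskip\noindent\emph{Step 4: the sign $o$.}
Let $\Xi$ consist of $e$, the $\tau_c$, and the cells other than $a$, and let $\langle\cdot\rangle$ denote the uniform average over $\Xi$. Then $\langle P_2\rangle=1+\varepsilon ma$. Every monomial of $\Delta_j$ contains $\xi_j\zeta_j$, and only configuration $0$ has two bare stacks, so $\langle beP_2\rangle=\varepsilon\langle bD\rangle=\varepsilon w_0a$. Put
\[
 \nu=\frac{\varepsilon^2w_0}{1-\varepsilon^2},\qquad \Psi=\varepsilon(be+\nu m)P_2.
\]
The choice of $\nu$ gives
\begin{equation}\label{eq:average}
 \langle\Psi\rangle=\varepsilon^2w_0a+\varepsilon\nu m+\varepsilon^2\nu a=\nu a\,(1+\varepsilon ma).
\end{equation}
We add unmarked blocks so that the total weight becomes $P_2+o\Psi$ in both models. For $\sM_1$, take $\{o\}$ reading $b$ and $e$ with coefficient $\varepsilon$, and $\{o\}$ reading $m$ with coefficient $\varepsilon\nu$.

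For $\sM_2$ and $F\subseteq\Xi$, let $\chi_F$ be the product of the signs in $F$. Let $Q_F$ be the part of the total weight $P_2$ that comes from packings of the blocks of $\sM_2$ whose supports avoid $F$. The $\chi_F$ form a basis of the functions on $\{\pm1\}^\Xi$, and $Q_F\to1$ as $\varepsilon\to0$. For small $\varepsilon$ there is consequently a unique expansion
\[
 \Psi=\sum_{F\subseteq\Xi}\kappa_F(m,a)\,\chi_F\,Q_F,
\]
and its coefficients tend to zero with $\varepsilon$.

We have $\langle\chi_FQ_F\rangle=0$ for $F\neq\emptyset$. Indeed, packings with a block from Step~3 are absent if $e\in F$ and vanish on averaging over $e$ otherwise. The other blocks of $\sM_2$ read only $m$, so the weights of the remaining packings do not involve $F$. As $Q_\emptyset=P_2$, equation \eqref{eq:average} now shows that $\kappa_\emptyset=\nu a$.

Add the block $\{o\}$ reading $a$ with coefficient $\nu$. For each $F\neq\emptyset$, expand $\kappa_F$ in the monomials $1,m,a,ma$ and add the four corresponding blocks with support $F\cup\{o\}$. They are admissible, because $z_a^2$ is a parent of $o^2$, and every vertex carrying a sign of $\Xi$ has the parent $m^2$ and a bidirected edge to $o^2$. The total weight is now $P_2+o\Psi$.

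\medskip\noindent\emph{Step 5: treatment and outcome.}
Add the block $\{m\}$ reading $x$ to $\sM_1$, the block $\{x,m\}$ to $\sM_2$, and the block $\{y\}$ reading $o$ to both, all unmarked and with coefficient $\varepsilon$. No earlier support contains $x$, $m$ or $y$. By Lemma~\ref{lem:realize}, both models exist and give the named signs the density
\[
 (1+\varepsilon xm)\,(P_2+o\Psi)\,(1+\varepsilon oy).
\]
Averaging \eqref{eq:average} over $a$ gives $\Ex[o\cond m]=\varepsilon\nu m$, so $\Ex[y\cond x]=\varepsilon^3\nu x$. In $\sM_1$, the unobserved variable of $x\bi m^2$ is not used, so $\Ex[y\cond\doo(x)]=\varepsilon^3\nu x$. In $\sM_2$, no block reads $x$, so $\Ex[y\cond\doo(x)]=\Ex[y]=0$. Since $\nu>0$, the effects differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{lem:machine} and output $\sG_\sS$ with its clustering. Statement (IV) holds by \eqref{eq:effect}. The clustered graph contains $x\bi M$ and $x\to M\to O\to y$. Thus $\{x,M\}$ and $\{M\}$ form a hedge, and (I) fails \citep{shpitser2006}. Parts 1--3 follow from Theorems~\ref{th:positive} and~\ref{th:negative}, because a limit of cluster formulas does not depend on the labels.

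For the last claim, give every symbol its own color, and let the new color inherit its output and the set $K(c)$ from the old one. Lemmas~\ref{lem:local} and~\ref{lem:run} remain true, so all subsequent proofs apply unchanged. Every cluster other than $\{x\}$ and $\{y\}$ now has two vertices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
1. Enumerate the finite state spaces of two models, including those of the unobserved variables, together with the bijections of Definition~\ref{def:clusterid}. For each choice, a counterexample is a real solution of a finite system of polynomial equations and inequalities, whose existence is decidable \citep{tarski1951}. Failure of cluster identifiability is therefore recursively enumerable. For hardness, modify a Turing machine so that it rejects whenever it halts. By Theorem~\ref{th:main}, the effect is cluster-identifiable exactly when the machine never halts. A sound and complete proof system would make this $\Pi_1^0$-complete set recursively enumerable, which is impossible.

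2. Up to isomorphism, there are finitely many clustered graphs with at most $k$ vertices, two of which are designated $x$ and $y$. Suppose that for each of them some property between (II) and (III) were decidable. Combining these finitely many algorithms with Theorem~\ref{th:main} would give a decidable set that contains every accepting machine and no rejecting machine. No such set exists, since by the recursion theorem some machine rejects if it belongs to the set and accepts otherwise.

3. Modify a Turing machine so that it accepts whenever it halts. The effect is then cluster-identifiable in $\sG_\sS$ in either case. For odd $r$, the recursion in the proof of Lemma~\ref{lem:run} gives $\pi_{r,r}=-(r-1)/2$. Since $\sS$ can halt only when $r>1$ and $r\equiv1\pmod{12}$, the top right color $c$ of a final configuration is known in advance. Add the edge $a\bi t_c^1$.

The color $c$ is a right color with $K(c)=\emptyset$, so the new edge affects no statement of Lemma~\ref{lem:ci} other than (1c). If the machine never halts, the proof of Theorem~\ref{th:positive} does not use (1c), and the effect stays cluster-identifiable. If the machine halts, the proof of Theorem~\ref{th:negative} applies, because it uses the verdict only to obtain the edge $a\bi t_c^1$. The new edge thus destroys cluster identifiability exactly when the machine halts.
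\end{proof}

\begin{thebibliography}{99}

\bibitem[Anand et~al.(2023)]{anand2023}
T.~V. Anand, A.~H. Ribeiro, J.~Tian, and E.~Bareinboim.
Causal effect identification in cluster DAGs.
In \emph{Proceedings of the 37th AAAI Conference on Artificial Intelligence}, 2023.

\bibitem[arXiv:2612.17270(2026)]{frontdoor2026}
Necessary and sufficient graphical conditions for front-door identification of interventional distributions.
Preprint, arXiv:2612.17270, 2026.

\bibitem[Bennett(1973)]{bennett1973}
C.~H. Bennett.
Logical reversibility of computation.
\emph{IBM Journal of Research and Development}, 17(6):525--532, 1973.

\bibitem[Evans(2018)]{evans2018}
R.~J. Evans.
Margins of discrete Bayesian networks.
\emph{Annals of Statistics}, 46(6A):2623--2656, 2018.

\bibitem[Freni et~al.(2026)]{freni2026}
F.~Freni, L.~Henckel, and S.~Weichwald.
Verifying formulas for interventional distributions.
arXiv:2607.13883, 2026.

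\bibitem[Kivva et~al.(2026)]{kivva2026}
Y.~Kivva, A.~Novik, and N.~Kiyavash.
On the incompleteness of do-calculus for universal identifiability.
arXiv:2611.08916, 2026.

\bibitem[K\"uhne and Yashfe(2022)]{kuhne2022}
L.~K\"uhne and G.~Yashfe.
On entropic and almost multilinear representability of matroids.
arXiv:2206.03465, 2022.

\bibitem[Li(2023)]{li2023}
C.~T. Li.
Undecidability of network coding, conditional information inequalities, and conditional independence implication.
\emph{IEEE Transactions on Information Theory}, 69(6), 2023.

\bibitem[Li(2024)]{li2024}
C.~T. Li.
A pair of Bayesian network structures has undecidable conditional independencies.
arXiv preprint, 2024.

\bibitem[Nyk\"anen et~al.(2026)]{nykanen2026}
J.~Nyk\"anen, O.~Tabell, S.~Tikka, and J.~Karvanen.
Invariance of clustering operations in causal effect identification.
arXiv:2610.03101, 2026.

\bibitem[Richardson(2003)]{richardson2003}
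T.~Richardson.
Markov properties for acyclic directed mixed graphs.
\emph{Scandinavian Journal of Statistics}, 30(1):145--157, 2003.

\bibitem[Shpitser and Pearl(2006)]{shpitser2006}
I.~Shpitser and J.~Pearl.
Identification of joint interventional distributions in recursive semi-Markovian causal models.
In \emph{Proceedings of the 21st National Conference on Artificial Intelligence}, 2006.

\bibitem[Shpitser et~al.(2010)]{shpitser2010}
I.~Shpitser, T.~VanderWeele, and J.~M. Robins.
On the validity of covariate adjustment for estimating causal effects.
In \emph{Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence}, 2010.

\bibitem[Tabell et~al.(2026a)]{tabell2026a}
O.~Tabell, S.~Tikka, and J.~Karvanen.
Clustering and pruning in causal data fusion.
\emph{Journal of Machine Learning Research}, 27, 2026a. arXiv:2505.15215.

\bibitem[Tabell et~al.(2026b)]{tabell2026b}
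O.~Tabell, J.~Nyk\"anen, S.~Tikka, and J.~Karvanen.
Efficient and practical clustering of variables in causal graphs.
arXiv:2611.17971, 2026b.

\bibitem[Tarski(1951)]{tarski1951}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem[Tikka(2026)]{tikka2026}
S.~Tikka.
Validating identifying functionals across causal diagrams.
arXiv:2612.07232, 2026.

\bibitem[Tikka et~al.(2023)]{tikka2023}
S.~Tikka, J.~Helske, and J.~Karvanen.
Clustering and structural robustness in causal diagrams.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2111.04513.

\bibitem[Yvernes et~al.(2025)]{yvernes2025}
C.~Yvernes, E.~Devijver, M.~Clausel, and E.~Gaussier.
Identifiability in causal abstractions: A hierarchy of criteria.
arXiv preprint, 2025.

\end{thebibliography}
\end{document}
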